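# A sharp step-size threshold for contractive primal-dual corrections with non-quadratic data terms

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask which data terms admit the correction step that Cai, Han and Xu designed for least squares. For a convex data term with locally Lipschitz gradient, we build a constant $\Lambda$ from the convex envelope of its symmetrized Bregman divergence. If the step size satisfies $\sigma\Lambda<1$, a solution exists, and the feasible set lies in a closed convex subset of the term's domain, then a correction step gives global convergence. If $\sigma\Lambda>1$, the coupling is nonzero and the maximization variable has dimension at least two, then every deterministic contractive correction that sees the nonsmooth terms only through the predictor stalls on some instance. For a linearized data term, the usual constant $L/4$ is thereby replaced by a sharp one. On the whole space the new constant vanishes only for quadratics, but it can be finite when $L=\infty$. On other domains it vanishes for Poisson likelihoods, hyperbolic barriers and trace functions with operator monotone derivative.

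**Keywords** Saddle-point problems · Primal-dual · Correction step · Bregman divergence · Operator monotone functions

## 1 Introduction

Let $A\in\mathcal R^{n\times m}$, and let $f$ and $h$ be closed proper convex functions on $\mathcal R^m$ and $\mathcal R^n$. Let $g$ be a convex function with locally Lipschitz gradient on an open convex set $D\subseteq\mathcal R^n$. We study the problem

$$\min_y\max_x\ \langle y,Ax\rangle-f(x)+h(y)+g(y),\tag{1.1}$$

and call $g$ the data term. In total variation image restoration, $f$ and $h$ are indicator functions, and $g$ is a least-squares term or a Poisson likelihood.

Write $g=g_0+g_1$, with both parts of the same type as $g$. The following step keeps $g_0$ and linearizes $g_1$. We call it *implicit* if $g_1=0$ and *linearized* if $g_0=0$.

**Algorithm 1.1: The primal-dual predictor for (1.1)** Fix $\tau,\sigma>0$ and $\theta\in\mathcal R$. From $u^k=(x^k,y^k)$, compute $\tilde u^k=(\tilde x^k,\tilde y^k)$ by

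$$\begin{cases}\tilde x^k=\arg\min_x\{f(x)-\langle y^k,Ax\rangle+\frac1{2\tau}\|x-x^k\|^2\},\\ \bar x^k=\tilde x^k+\theta(\tilde x^k-x^k),\\ \tilde y^k=\arg\min_y\{h(y)+g_0(y)+\langle\nabla g_1(y^k)+A\bar x^k,y\rangle+\frac1{2\sigma}\|y-y^k\|^2\}.\end{cases}\tag{1.2}$$

Throughout, $\kappa:=\tau(1+\theta)^2/4$. For the implicit predictor with $\theta=1$, Chambolle and Pock [6] take $u^{k+1}=\tilde u^k$ and require $1/\sigma>\kappa\|A\|^2$. He and Yuan [11] obtain the same condition for $\theta\in[-1,1]$ by adding a correction that decreases the distance to the solutions. For $g(y)=\frac\nu2\|By-b\|^2$, Cai, Han and Xu [5] put $2\nu B^TB$ into the correction. They allow every $\theta$ under the weaker condition

$$1/\sigma>\kappa\|A\|^2-\nu\lambda_{\min}(B^TB).\tag{1.3}$$

They close by remarking that their key lemma relies on the special structure of the problem and does not appear to extend.

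The structure matters most when $g$ is linearized. If $\nabla g$ is $L$-Lipschitz, Condat [7] and Vũ [19] use $1/\sigma>\tau\|A\|^2+L/2$ for $\theta=1$. Projection corrections lower $L/2$ to $L/4$; see Latafat and Patrinos [13] and Giselsson [8]. For affine operators, however, the corrections of He [10] and Solodov and Tseng [18] accept every step size. When no useful $L$ exists, one can change the geometry [2] or adapt the predictor's steps [14].

We ask what property of $g$ really decides the admissible fixed steps. Define

$$J(y,v):=\langle\nabla g(y)-\nabla g(v),y-v\rangle,$$

and define $J_1$ likewise from $g_1$. Let $\check J(\cdot,v)$ be the convex envelope of $J(\cdot,v)$ on $D$. With suprema over distinct $y,v\in D$, set

$$\Lambda:=\sup\frac{\kappa\|A^T(y-v)\|^2+J_1(y,v)-\check J(y,v)}{\|y-v\|^2},\qquad \ell(g):=\sup\frac{J(y,v)-\check J(y,v)}{\|y-v\|^2}.\tag{1.4}$$

Our results are as follows.

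- If $\sigma\Lambda<1$ and Assumption 2.1 holds, an extension of the correction in [5] converges, with an ergodic $O(1/k)$ rate.
- If $\sigma\Lambda>1$, $A\ne0$ and $m\ge2$, every contractive correction, in the sense of Section 3, stalls on some instance.
- For the linearized predictor, $\Lambda\le\kappa\|A\|^2+\ell(g)$. On $D=\mathcal R^n$, a $\mu$-strongly convex $g$ with $L$-Lipschitz gradient satisfies the sharp bound $\ell(g)\le(\sqrt L-\sqrt\mu)^2/4$. Some functions with unbounded Hessian also have $\ell(g)<\infty$.
- On $\mathcal R^n$, only quadratics have $\ell(g)=0$. On other domains, many standard data terms do. A trace function does so in all dimensions exactly when its derivative is operator monotone. For $C^2$ terms with $\ell(g)=0$ whose gradient blows up at the boundary, a variant converges under $1/\sigma>\kappa\|A\|^2$ alone, provided that a solution exists and $\operatorname{dom}h\subseteq\operatorname{cl}D$.

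Several ingredients are classical. The correction is a subgradient projection in the sense of Polyak [17]. Convexity of $y\mapsto\langle F(y),y-v\rangle$ is an old sufficient condition for convexity of gap functions [12], and it is related to long-step estimates for barriers [9,16]. The analogous convexity question for the unsymmetrized Bregman distance is studied in [3]. To our knowledge, the threshold (1.4) and its evaluation are new. The negative result concerns contraction only: convergence without contraction can hold beyond the threshold, as [1] shows for $g=0$.

Section 2 fixes the notation. Section 3 gives the algorithm and proves both sides of the threshold. Section 4 evaluates $\ell(g)$ and treats singular data terms, and Section 5 concludes.

## 2 Preliminaries

For $u=(x,y)$, denote

$$\psi(u):=f(x)+h(y),\qquad F(u):=\begin{pmatrix}-A^Ty\\ Ax+\nabla g(y)\end{pmatrix},\qquad M:=\begin{pmatrix}\frac1\tau I&A^T\\ \theta A&\frac1\sigma I\end{pmatrix}.$$

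A *solution* is a point $u^*$ with $y^*\in D$ and $0\in\partial\psi(u^*)+F(u^*)$. It satisfies $\Gamma(u,u^*)\ge0$ for all $u$, where

$$\Gamma(u',u):=\psi(u')-\psi(u)+\langle F(u),u'-u\rangle.$$

Note also that $\langle F(u)-F(u'),u-u'\rangle=J(y,y')$.

**Assumption 2.1** A solution exists, and $\operatorname{dom}h\subseteq\mathcal Y\subseteq D$ for a given closed convex set $\mathcal Y$.

Let $P$ be the projection onto $\mathcal R^m\times\mathcal Y$. If $D=\mathcal R^n$, one can take $\mathcal Y=\mathcal R^n$, so that $P$ is the identity.

The envelope in (1.4) is

$$\check J(y,v)=\inf\Big\{\sum_i\pi_iJ(z_i,v):\ z_i\in D,\ \pi_i>0,\ \sum_i\pi_i=1,\ \sum_i\pi_iz_i=y\Big\},\tag{2.1}$$

with finite sums. Since $0\le\check J\le J$ and $D$ is open, $\check J(\cdot,v)$ has a subgradient at every point of $D$.

Put $d^k=(d_x^k,d_y^k):=u^k-\tilde u^k$ and

$$r^k:=Md^k-\big(0,\ \nabla g_1(y^k)-\nabla g_1(\tilde y^k)\big).\tag{2.2}$$

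The next lemma adapts the description of the predictor in [11].

**Lemma 2.1** *The point $\tilde u^k$ is generated by (1.2) if and only if $r^k\in\partial\psi(\tilde u^k)+F(\tilde u^k)$. Moreover,*

$$\langle r^k,d^k\rangle=\frac1\tau\Big\|d_x^k+\frac{\tau(1+\theta)}2A^Td_y^k\Big\|^2+\frac1\sigma\|d_y^k\|^2-\kappa\|A^Td_y^k\|^2-J_1(y^k,\tilde y^k).\tag{2.3}$$

*Proof* Since $\tilde x^k-\bar x^k=\theta d_x^k$, the two rows of the inclusion are the optimality conditions of the two strongly convex subproblems. Completing the square in $\langle d^k,Md^k\rangle$ gives (2.3). □

In particular, $d^k=0$ if and only if $u^k$ is a solution.

## 3 The algorithm and its convergence

The argument of [5] replaces $J(y^*,\tilde y^k)=\nu\|B(y^*-\tilde y^k)\|^2$ by its tangent at $y^k$. All that it needs is an affine minorant. We therefore choose $\beta_k$ and $s^k$ such that

$$\beta_k+\langle s^k,z-y^k\rangle\le J(z,\tilde y^k),\qquad\forall z\in D,\tag{3.1}$$

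and define

$$w^k:=r^k+(0,s^k),\qquad\varphi_k:=\langle r^k,d^k\rangle+\beta_k.$$

**Lemma 3.1** *For every $u\in\operatorname{dom}\psi$,*

$$\langle w^k,u^k-u\rangle\ge\varphi_k+\Gamma(\tilde u^k,u).\tag{3.2}$$

*Proof* By Lemma 2.1, $\langle r^k-F(\tilde u^k),\tilde u^k-u\rangle\ge\psi(\tilde u^k)-\psi(u)$. Hence

$$\langle r^k,\tilde u^k-u\rangle\ge\Gamma(\tilde u^k,u)+J(y,\tilde y^k)\ge\Gamma(\tilde u^k,u)+\beta_k+\langle s^k,y-y^k\rangle.$$

Add $\langle r^k,d^k\rangle$ to both sides. □

Fix $\gamma\in(0,2)$ and start with $y^0\in\mathcal Y$. We stop if $d^k=0$, and otherwise set

$$u^{k+1}=P(u^k-\alpha_kw^k),\qquad\alpha_k:=\gamma\frac{\varphi_k}{\|w^k\|^2}.\tag{3.3}$$

The quality required of the minorants is that, for some constant $\Lambda'$ with $\sigma\Lambda'<1$,

$$\kappa\|A^Td_y^k\|^2+J_1(y^k,\tilde y^k)-\beta_k\le\Lambda'\|d_y^k\|^2,\qquad\forall k.\tag{3.4}$$

If $\sigma\Lambda<1$, a tangent of $\check J(\cdot,\tilde y^k)$ at $y^k$ satisfies (3.1) and (3.4) with $\Lambda'=\Lambda$. Section 4 gives minorants in closed form.

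**Theorem 3.1** *Suppose that Assumption 2.1, (3.1) and (3.4) hold, with $\sigma\Lambda'<1$. Then (3.3) either stops at a solution or converges to one, and $\|u^k-u^*\|$ is nonincreasing for every solution $u^*$. If it does not stop, then $\alpha_k\ge\alpha_{\min}$ for some $\alpha_{\min}>0$, and*

$$\Gamma(\hat u^N,u)\le\frac{\|u^0-u\|^2}{2\alpha_{\min}N},\qquad\forall u\in\operatorname{dom}\psi,\qquad\text{where }\ \hat u^N:=\frac{\sum_{k<N}\alpha_k\tilde u^k}{\sum_{k<N}\alpha_k}.$$

*Proof* By (2.3) and (3.4), there is $c>0$ such that $\varphi_k\ge c\|d^k\|^2$. If $d^k\neq0$, then (3.2) at a solution shows that $w^k\ne0$, so (3.3) is well defined. Since $P$ is nonexpansive, (3.2) gives

$$\|u^{k+1}-u\|^2\le\|u^k-u\|^2-(2-\gamma)\alpha_k\varphi_k-2\alpha_k\Gamma(\tilde u^k,u).\tag{3.5}$$

Taking $u=u^*$ proves the monotonicity and bounds $\{u^k\}$.

The predictor is continuous, so $\{\tilde u^k\}$ is bounded too. Thus all $y^k$ and $\tilde y^k$ lie in a compact convex set $K\subseteq\mathcal Y$. Choose $\varrho>0$ such that the closed $\varrho$-neighborhood of $K$ lies in $D$. On this neighborhood, $\nabla g$ and $\nabla g_1$ have a common Lipschitz constant $L_K$. Therefore, for some $C$,

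$$\|r^k\|\le C\|d^k\|,\qquad\beta_k=\varphi_k-\langle r^k,d^k\rangle\ge-C\|d^k\|^2.$$

If $s^k\ne0$, apply (3.1) at $z=y^k+ts^k/\|s^k\|$ with $t=\min\{\varrho,\|d^k\|\}$. This yields

$$t\|s^k\|\le(4L_K+C)\|d^k\|^2.$$

As $\{d^k\}$ is bounded, it follows that $\|w^k\|\le C'\|d^k\|$ for some $C'$. Consequently $\alpha_k\ge\gamma c/C'^2=:\alpha_{\min}$.

Now (3.5) implies $\sum\|d^k\|^2<\infty$, so $r^k\to0$. By Lemma 2.1 and the closedness of $\partial\psi$, every cluster point of $\{u^k\}$ is a solution. Monotonicity of the distances then gives convergence. Summing (3.5) and using the convexity of $\Gamma(\cdot,u)$ gives the rate. □

For the implicit predictor with $g=\frac\nu2\|By-b\|^2$, the tangent is $\beta_k=\nu\|Bd_y^k\|^2$ and $s^k=2\nu B^TBd_y^k$. Then (3.3) is exactly the algorithm of [5], and

$$\Lambda=\lambda_{\max}(\kappa AA^T-\nu B^TB).$$

For any $\mu$-strongly convex $g$, one may take $\beta_k=\mu\|d_y^k\|^2$ and $s^k=2\mu d_y^k$. Thus (1.3) extends to all such $g$, with $\mu$ in place of $\nu\lambda_{\min}(B^TB)$.

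We next show that the threshold cannot be raised. A *correction rule* is a deterministic rule that computes $u^{k+1}$ from $A,g_0,g_1,\mathcal Y,\theta,\tau,\sigma$ and the points $u^j,\tilde u^j$ with $j\le k$. It may do unlimited work with these data, but it sees $f$ and $h$ only through the predictor. We call it *contractive* if, for every instance and starting point,

$$\|u^{k+1}-u^*\|_{G_k}\le\|u^k-u^*\|_{G_k}\qquad\text{for all }k\text{ and all solutions }u^*.$$

Here $G_k$ is any positive definite matrix determined by the same information. The corrections in [5], in [11, Algorithm 1] and in (3.3) are of this kind.

**Theorem 3.2** *Suppose that $A\ne0$, $m\ge2$ and $\sigma\Lambda>1$. There are a polytope $\mathcal Y\subset D$, a point $u^0\in\mathcal R^m\times\mathcal Y$ and finitely many pairs $(f_i,h_i)$ satisfying Assumption 2.1 with the following property. On each of these instances, $u^0$ is not a solution, but every contractive correction rule started at $u^0$ stays there forever. Each $f_i$ and $h_i$ is a linear function plus the indicator of a segment.*

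*Proof* We construct instances that give the same predictor at $u^0$ and have solutions whose convex hull contains $u^0$.

By (1.4) and (2.1), there are $v,z_1,\dots,z_p\in D$ and positive weights $\pi_i$ summing to one such that, with $y^0:=\sum\pi_iz_i$ and $d_y:=y^0-v$,

$$\frac1\sigma\|d_y\|^2-\kappa\|A^Td_y\|^2-J_1(y^0,v)+\sum_i\pi_iJ(z_i,v)<0.\tag{3.6}$$

This strict inequality survives small changes of the points and weights, with $y^0$ redefined as their mean. Since $A\neq0$, we may therefore assume that $A^T(z_i-v)\ne0$ for $1\le i\le p$. We may also add the point $z_0:=v$ with a small weight $\pi_0>0$. Inequality (3.6) forces $d_y\ne0$.

Choose $d_x$ close to $-\frac{\tau(1+\theta)}2A^Td_y$. Put $\tilde u:=(0,v)$, $u^0:=(d_x,y^0)$ and $d:=u^0-\tilde u$, and define $r=(r_x,r_y)$ by (2.2). By (2.3) and (3.6),

$$\langle r,d\rangle+\sum_i\pi_iJ(z_i,v)<0.\tag{3.7}$$

Because $m\ge2$, we can choose $d_x$ so that, in addition, $r_x=d_x/\tau+A^Td_y$ is linearly independent of each $A^T(z_i-v)$ with $i\ge1$. For these $i$ there is then an $x_i$ with

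$$\langle r_x,x_i\rangle=\langle A^T(z_i-v),x_i\rangle=-\langle r_y,z_i-v\rangle-J(z_i,v).$$

Define $x_0$ by $\sum_{i\ge0}\pi_ix_i=d_x$. Then $\pi_0\langle r_x,x_0\rangle$ equals the left side of (3.7) and is negative. Hence, for all $i\ge0$,

$$\langle r_x-A^T(z_i-v),x_i\rangle\le0,\qquad\langle r_y+Ax_i,z_i-v\rangle+J(z_i,v)=0.\tag{3.8}$$

Let $\iota$ denote the indicator function, let $\mathcal Y:=\operatorname{conv}\{z_0,\dots,z_p\}$, and set

$$f_i:=\langle r_x+A^Tv,\cdot\rangle+\iota_{[0,x_i]},\qquad h_i:=\langle r_y-\nabla g(v),\cdot\rangle+\iota_{[v,z_i]}.$$

In every instance, $r\in\partial\psi(\tilde u)+F(\tilde u)$. By Lemma 2.1, the predictor of $u^0$ is $\tilde u\ne u^0$, so $u^0$ is not a solution. The relations (3.8) imply the optimality conditions on the two segments at $u_i:=(x_i,z_i)$. Thus $u_i$ solves instance $i$, and $u^0=\sum\pi_iu_i$.

A correction rule returns the same $u^1$ and $G_0$ on all these instances. Moreover,

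$$\sum_i\pi_i\|u^1-u_i\|_{G_0}^2=\|u^1-u^0\|_{G_0}^2+\sum_i\pi_i\|u^0-u_i\|_{G_0}^2.$$

Contractivity therefore forces $u^1=u^0$. The histories remain identical, and induction completes the proof. □

## 4 Applications to particular data terms

In this section the predictor is linearized, so $J_1=J$. Then $\Lambda\le\kappa\|A\|^2+\ell(g)$, with equality if $\theta=-1$, if $AA^T$ is a multiple of $I$, or if $\ell(g)=0$. In particular, the correction can be carried out whenever

$$1/\sigma>\kappa\|A\|^2+\ell(g).\tag{4.1}$$

Minorants can be added and composed with affine maps. For $g(y)=\sum_i\omega_i((By)_i)$, this gives $\ell(g)\le\|B\|^2\max_i\ell(\omega_i)$, using only envelopes of functions of one variable.

We begin with the whole space. For a finitely supported random vector $Z$ with mean $y$, put

$$\Delta(Z):=\mathbb E\nabla g(Z)-\nabla g(y),\qquad C(Z):=\mathbb E\langle\nabla g(Z)-\nabla g(y),Z-y\rangle\ge0.$$

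**Theorem 4.1** *Let $D=\mathcal R^n$ and $0\le\ell<\infty$. Then $\ell(g)\le\ell$ if and only if*

$$\|\Delta(Z)\|^2\le4\ell\,C(Z)\qquad\text{for all }Z.\tag{4.2}$$

*Furthermore:*

(a) *$\ell(g)=0$ if and only if $g$ is a polynomial of degree at most two.*

(b) *If $g$ is $\mu$-strongly convex, $\mu\ge0$, and $\nabla g$ is $L$-Lipschitz, then $\ell(g)\le(\sqrt L-\sqrt\mu)^2/4$. Equality holds for some such $g$.*

(c) *If $\ell(g)<\infty$, then $\|\nabla g(y)\|=O(\|y\|\log^2\|y\|)$ as $\|y\|\to\infty$.*

(d) *This growth occurs: if $g(y)=\sum_j\omega(y_j)$ with $\omega''(t)=\log^2(e+|t|)$, then $\ell(g)<\infty$.*

*Proof* Direct expansion gives

$$\mathbb EJ(Z,v)-J(y,v)=C(Z)+\langle\Delta(Z),y-v\rangle.$$

By (2.1), $\ell(g)\le\ell$ therefore means that $C(Z)+\langle\Delta(Z),d\rangle+\ell\|d\|^2\ge0$ for all $Z$ and all $d\in\mathcal R^n$. This is (4.2).

(a) For $\ell=0$, (4.2) says that $\nabla g$ preserves convex combinations, that is, it is affine.

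(b) Put $\ell_0:=(\sqrt L-\sqrt\mu)^2/4$, $a:=z-y$ and $q:=\nabla g(z)-\nabla g(y)$. The standard inequality $\|q\|^2+\mu L\|a\|^2\le(\mu+L)\langle q,a\rangle$ [15, Theorem 2.1.12] can be written as

$$\|q-\sqrt{\mu L}\,a\|^2\le4\ell_0\langle q,a\rangle.$$

With $d:=y-v$, it implies $\langle q,a+d\rangle\ge\sqrt{\mu L}\langle d,a\rangle-\ell_0\|d\|^2$. Equivalently,

$$J(z,v)\ge J(y,v)-\ell_0\|d\|^2+\langle\nabla g(y)-\nabla g(v)+\sqrt{\mu L}\,d,\ z-y\rangle.\tag{4.3}$$

This affine minorant proves the bound.

For equality, it suffices to work in one coordinate. Let $g'(t)=Lt$ for $t\ge0$ and $g'(t)=\mu t$ for $t\le0$. Let $Z$ equal $1/\pi$ with probability $\pi$, and $-1/(1-\pi)$ otherwise. Then $\Delta(Z)=L-\mu$ and $C(Z)=L/\pi+\mu/(1-\pi)$. The infimum of $C(Z)$ over $\pi\in(0,1)$ is $(\sqrt L+\sqrt\mu)^2$, so (4.2) forces $\ell(g)\ge\ell_0$.

(c) Subtracting a linear function, assume $\nabla g(0)=0$, and put $q(y):=\|\nabla g(y)\|/\|y\|$. For $Z$ uniform on $\{0,2y\}$, (4.2) gives

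$$q(2y)-q(y)\le2\sqrt{\ell(g)\,q(2y)}.$$

Hence $\sqrt{q(2y)}\le\sqrt{q(y)}+2\sqrt{\ell(g)}$. Iterate this from the shell $1\le\|y\|\le2$.

(d) It suffices to treat $\omega$. Fix $y\in\mathcal R$, and put

$$q(t):=\int_0^1\log^2(e+|y+st|)\,ds,\qquad\lambda(\rho):=\log(e+|y|+\rho).$$

We first show that

$$\max\{1,\lambda(|t|)-4\}\le\sqrt{q(t)}\le\lambda(|t|).\tag{4.4}$$

Only the bound $\lambda(|t|)-4$ needs proof. Let $R:=|y|+|t|$. If $|t|\le|y|/2$, then $|y+st|\ge R/3$ on $[0,1]$. Otherwise $|y+st|\ge\frac R3|s-s_0|$ with $s_0=-y/t$, and $\int_0^1\log\min\{1,|s-s_0|\}\,ds\ge-2$. In both cases the mean of $\log(e+|y+st|)$ is at least $\lambda(|t|)-\log3-2$. The Cauchy–Schwarz inequality gives (4.4).

Now let $Z$ be nonconstant with mean $y$. Write $W:=Z-y$, $\lambda:=\lambda(|W|)$, $\rho:=\mathbb E|W|$ and $V:=\mathbb E[\lambda^2W^2]$. By (4.4),

$$V\le25\,\mathbb E[q(W)W^2]=25\,C(Z),\qquad 0\le\lambda^2-q(W)\le8\lambda.$$

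Since $\Delta(Z)=\mathbb E[q(W)W]$ and $\mathbb EW=0$,

$$|\Delta(Z)|\le8\sqrt V+\mathbb E\big[\,|\lambda^2-\lambda(\rho)^2|\,|W|\,\big].$$

We split the last expectation in two.

- On $\{|W|\ge\rho\}$, we have $\lambda^2-\lambda(\rho)^2\le2\lambda\log(|W|/\rho)\le2\lambda\sqrt{|W|/\rho}$. By Cauchy–Schwarz, this event contributes at most $2\sqrt V$.
- On $\{0<|W|<\rho\}$, the integrand is at most $2\lambda(\rho)|W|\log(\rho/|W|)\le\rho\lambda(\rho)$. As $t\mapsto t\lambda(t)$ is convex, $\rho\lambda(\rho)\le\mathbb E[\lambda|W|]\le\sqrt V$.

Thus $|\Delta(Z)|\le11\sqrt V\le55\sqrt{C(Z)}$, which is (4.2). □

In case (b), the minorant (4.3) gives the explicit correction

$$w^k=Md^k+(0,\sqrt{\mu L}\,d_y^k),\qquad\varphi_k=\langle d^k,Md^k\rangle-\ell_0\|d_y^k\|^2.$$

Part (c) shows that terms such as $\|y\|^p$ with $p>2$ have $\Lambda=\infty$, so Theorem 3.2 applies to them for every $\sigma$.

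Part (a) confirms the closing remark of [5] in one precise sense: on the whole space, only quadratics cost nothing in (4.1). Other domains behave differently. Note that $\ell(g)=0$ means exactly that $y\mapsto\langle\nabla g(y),y-v\rangle$ is convex for each $v\in D$.

**Theorem 4.2** *Let $g$ be $C^2$ on $D$, and let $\omega$ be convex and $C^2$ on $(0,\infty)$.*

(a) *$\ell(g)=0$ if and only if*

$$(1-t)^2\nabla^2g((1-t)y+tv)\preceq\nabla^2g(y),\qquad\forall y,v\in D,\ t\in[0,1].\tag{4.5}$$

(b) *$\ell(\omega)=0$ if and only if $\omega''(t)$ is nonincreasing and $t^2\omega''(t)$ is nondecreasing.*

(c) *The function $Y\mapsto\operatorname{tr}\omega(Y)$ on real positive definite matrices has $\ell=0$ in every dimension if and only if $\omega'$ is operator monotone.*

*Proof* (a) Put $y_t:=(1-t)y+tv$. Condition (4.5) says that $g(y)-g(y_t)$ is convex in $y$. If so, dividing by $t$ and letting $t\to0$ shows that $\langle\nabla g(y),y-v\rangle$ is convex. The converse follows from

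$$g(y)-g(y_t)=\int_0^t\frac{\langle\nabla g(y_s),y_s-v\rangle}{1-s}\,ds,\qquad t<1.$$

(b) For $y,z>0$, a representation $z=(1-t)y+tv$ with $v>0$ and $t\in(0,1]$ exists exactly when $1-t<\min\{1,z/y\}$. Thus (4.5) reads $\min\{1,z/y\}^2\omega''(z)\le\omega''(y)$ for all $y,z>0$, which is the assertion.

(c) Suppose that $\omega'$ is operator monotone. By Löwner's theorem [4, Chapter V],

$$\omega'(t)=a+bt+\int_{[0,\infty)}\Big(\frac s{1+s^2}-\frac1{s+t}\Big)d\xi(s),$$

with $b\ge0$ and a positive measure $\xi$. For $V\succ0$, the function

$$-\operatorname{tr}\big((Y+sI)^{-1}(Y-V)\big)=\operatorname{tr}\big((Y+sI)^{-1}(V+sI)\big)-\operatorname{tr}I$$

is convex in $Y$, because matrix inversion is convex. The other terms contribute affine functions and $b\operatorname{tr}Y^2$. Hence $\operatorname{tr}(\omega'(Y)(Y-V))$ is convex.

Conversely, suppose that this function is convex for every $V\succ0$, in every dimension. Replace $V$ by $tV$, divide by $t$, and let $t\to\infty$. It follows that $\omega'$ is matrix concave. Let $0\prec Y\preceq Z$ and $t\in(0,1)$, and write

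$$Y+t(Z-Y)=tY+(1-t)\Big(Y+\frac t{1-t}(Z-Y)\Big).$$

Since $\omega'$ is nondecreasing as a scalar function, concavity gives

$$\omega'(Y+t(Z-Y))\succeq t\,\omega'(Y)+(1-t)\,\omega'(\lambda_{\min}(Y))I.$$

Letting $t\to1$ yields $\omega'(Z)\succeq\omega'(Y)$. Hermitian matrices reduce to real symmetric matrices of twice the size. □

Part (b) covers the Poisson loss $t-b\log t$ with $b\ge0$, the entropy $t\log t$, and $t^p$ for $1\le p\le2$. Part (c) covers $-\log\det Y$ and $\operatorname{tr}(Y\log Y)$.

Hyperbolic barriers are another example. Let $g=-\log p$ on the hyperbolicity cone $D$ of a homogeneous hyperbolic polynomial $p$. Güler [9] proved that $y\mapsto-\langle\nabla g(y),v\rangle$ is convex for each $v\in D$. Since $\langle\nabla g(y),y\rangle$ is constant, $\ell(g)=0$.

For all these terms, the tangent of $J(\cdot,\tilde y^k)$ gives

$$w^k=Md^k+\big(0,\nabla^2g(y^k)d_y^k\big),\qquad\varphi_k=\langle d^k,Md^k\rangle.$$

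The correction needs one Hessian-vector product and no line search.

Assumption 2.1 keeps the feasible set away from the singularities of $g$. To remove this restriction, fix $\hat y\in D$ and $\delta_0\in(0,1)$, and put $z^k:=(1-\delta_k)y^k+\delta_k\hat y$. Use $\nabla g(z^k)$ in place of $\nabla g_1(y^k)$ in (1.2), and apply (3.3) with

$$w^k=Md^k+(0,H_kd_y^k),\quad H_k:=(1-\delta_k)\nabla^2g(z^k),\quad\varphi_k=\langle d^k,Md^k\rangle,\quad\delta_{k+1}=e^{-\alpha_k}\delta_k.\tag{4.6}$$

If $d^k=0$, we now continue with $\alpha_k=1$.

**Theorem 4.3** *Let $g$ be $C^2$ with $\ell(g)=0$, and let $\|\nabla g(y)\|\to\infty$ as $y$ approaches any boundary point of $D$. Suppose that a solution exists and that $\operatorname{dom}h\subseteq\mathcal Y\subseteq\operatorname{cl}D$, with $\mathcal Y$ closed and convex. If $1/\sigma>\kappa\|A\|^2$, then the iteration (4.6) converges to a solution from every start with $y^0\in\mathcal Y$.*

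*Proof* As before, $\varphi_k\ge c\|d^k\|^2$ with $c>0$. Since $\langle w^k,d^k\rangle\ge\varphi_k$, the steps are well defined and satisfy $\alpha_k\le\bar\alpha:=\max\{1,\gamma/c\}$. Hence $\alpha_k\delta_k\le e^{\bar\alpha}(\delta_k-\delta_{k+1})$, and $\sum\alpha_k\delta_k<\infty$.

Let $u^*$ be a solution, and put $q^k:=\nabla g(z^k)$. The predictor satisfies

$$Md^k-(-A^T\tilde y^k,\ A\tilde x^k+q^k)\in\partial\psi(\tilde u^k).\tag{4.7}$$

Monotonicity of $\partial\psi$ therefore gives

$$\langle Md^k,\tilde u^k-u^*\rangle\ge\langle q^k-\nabla g(y^*),\tilde y^k-y^*\rangle.\tag{4.8}$$

The affine map $S_ky:=(1-\delta_k)y+\delta_k\hat y$ sends $\operatorname{cl}D$ into $D$. Since $\ell(g)=0$, the function

$$y\mapsto\langle\nabla g(S_ky),y-\tilde y^k\rangle=\frac{\langle\nabla g(S_ky),S_ky-S_k\tilde y^k\rangle}{1-\delta_k}$$

is convex on $\operatorname{cl}D$. Its tangent inequality at $y^k$, evaluated at $y^*$, is

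$$\langle q^k-\nabla g(S_ky^*),\tilde y^k-y^*\rangle\ge\langle H_kd_y^k,y^*-y^k\rangle.$$

Combine this with (4.8), and use that $\nabla g$ is Lipschitz on the segment $[y^*,\hat y]$. For a constant $C$ depending on $u^*$, we obtain

$$\langle w^k,u^k-u^*\rangle\ge\varphi_k-C\delta_k\big(\|u^k-u^*\|+\|d^k\|\big).$$

By Young's inequality, there is $C'$ such that

$$\|u^{k+1}-u^*\|^2\le(1+C'\alpha_k\delta_k)\|u^k-u^*\|^2-\tfrac12(2-\gamma)c\,\alpha_k\|d^k\|^2+C'\alpha_k\delta_k.$$

Thus $\|u^k-u^*\|$ converges for every solution $u^*$, and $\sum\alpha_k\|d^k\|^2<\infty$.

We claim that $\sum\alpha_k=\infty$. Otherwise $\delta_k$ is bounded away from zero, and $\{z^k\}$ stays in a compact subset of $D$. Then $\{H_k\}$ is bounded and $\alpha_k$ is bounded away from zero, a contradiction.

Hence $\delta_k\to0$. Along a subsequence, $d^k\to0$ and $u^k\to u^\infty$, so that $z^k\to y^\infty$ and $\tilde y^k\to y^\infty$.

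It remains to show that $y^\infty\in D$. Along the subsequence, (4.8) gives $\langle q^k,\tilde y^k-y^*\rangle\le C_1$. Choose $\varrho>0$ such that the closed ball of radius $\varrho$ about $y^*$ lies in $D$. For $q^k\neq0$, monotonicity of $\nabla g$ between $z^k$ and $y^*+\varrho q^k/\|q^k\|$ gives

$$\langle q^k,z^k-y^*\rangle\ge\varrho\|q^k\|-C_2.$$

Subtracting, we get $(\varrho-\|z^k-\tilde y^k\|)\|q^k\|\le C_1+C_2$. So $q^k$ is bounded along the subsequence, and $y^\infty\in D$.

Passing to the limit in (4.7) shows that $u^\infty$ is a solution. Then $\|u^k-u^\infty\|$ converges, and its limit is zero. □

For example, take Poisson deblurring with no background:

$$g(y)=\sum_i\big[(By)_i-b_i\log(By)_i\big],\qquad\mathcal Y=\mathcal R^n_+,$$

where $b_i>0$ and $B$ is entrywise nonnegative with no zero row. The gradient has no Lipschitz constant on the feasible set. Nevertheless, Theorem 4.3 allows the same fixed Euclidean steps as if $g$ were absent. For $\theta=-1$, it allows all $\tau,\sigma>0$.

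## 5 Conclusion

The structure behind the correction of [5] is the convexity of the symmetrized Bregman divergence. Its convex envelope determines the step-size range of contractive corrections, apart from the boundary case $\sigma\Lambda=1$ and the degenerate cases $A=0$ and $m=1$. For linearized data terms, this replaces the Lipschitz constant by a measure of nonconvexity, which can be finite or zero when no Lipschitz constant exists.

These are results about admissible parameters. The correction length $\alpha_k$ still depends on the local curvature, and we claim no improvement in worst-case complexity. For a general $g$, the envelope may also be expensive to compute. We have not run numerical experiments, and a comparison of (4.6) with Bregman and adaptive methods remains to be made.

## References

1. Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023)
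2. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)
3. Bauschke, H.H., Borwein, J.M.: Joint and separate convexity of the Bregman distance. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 23–36. Elsevier (2001)
4. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
5. Cai, X., Han, D., Xu, L.: An improved first-order primal-dual algorithm with a new correction step. J. Glob. Optim., DOI 10.1007/s10898-012-9999-8 (2012)
6. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
7. Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. **158**, 460–479 (2013)
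8. Giselsson, P.: Nonlinear forward-backward splitting with projection correction. SIAM J. Optim. **31**, 2199–2226 (2021)
9. Güler, O.: Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res. **22**, 350–377 (1997)
10. He, B.: A new method for a class of linear variational inequalities. Math. Program. **66**, 137–144 (1994)
11. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
12. Hearn, D.W., Lawphongpanich, S., Nguyen, S.: Convex programming formulations of the asymmetric traffic assignment problem. Transp. Res. B **18**, 357–365 (1984)
13. Latafat, P., Patrinos, P.: Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. Comput. Optim. Appl. **68**, 57–93 (2017)
14. Latafat, P., Themelis, A., Stella, L., Patrinos, P.: Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient. arXiv:2301.04431 (2023)
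15. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
16. Nesterov, Y., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. **22**, 1–42 (1997)
17. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**, 14–29 (1969)
18. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
19. Vũ, B.C.: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. **38**, 667–681 (2013)
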